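\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\dist}{\operatorname{dist}}
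\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textsf{On the limiting behaviour of the Douglas--Rachford algorithm
for possibly inconsistent semialgebraic problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke and Moursi showed that the shadow sequence of the Douglas--Rachford
algorithm can converge even when the two convex functions have disjoint
domains. Their theorem requires a minimally perturbed problem to have a
primal--dual solution. This hypothesis fails in very simple situations, and
one would like to know what the shadows do without it.

We answer this question for all maximally monotone operators on $\RR^d$ with
semialgebraic graphs, assuming nothing about feasibility, duality or
attainment. Up to an error that tends to zero, the shadow sequence is the sum
of a constant, a drift and finitely many harmonic oscillations. The drift and
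the phases are finite linear combinations of rational powers of $n$, $\log n$,
$\log\log n,\dots$, and we determine exactly which phases occur. Consequently,
bounded shadows either converge or fill out a linear image of a torus, and one
fixed weighted average of them always converges. The main tool is a rigidity
theorem for nonstationary nonexpansive iterations which holds in every
o-minimal structure.
\end{abstract}

\section{Introduction}

\subsection{The problem and our contribution}

Our setting is
\begin{equation}
\boxed{\text{$X=\RR^d$, with Euclidean inner product $\scal\cdot\cdot$ and norm $\|\cdot\|$,}}
\end{equation}
and
\begin{equation}
\boxed{\text{$A$ and $B$ are maximally monotone on $X$ and have semialgebraic graphs.}}
\end{equation}
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets
given by polynomial inequalities. Subdifferentials of semialgebraic functions
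in $\Gamma_0(X)$ qualify, so linear, convex quadratic, second-order cone and
semidefinite programs are all included. Write $J_A=(\Id+A)^{-1}$ and
$R_A=2J_A-\Id$, and denote these maps by $P_f$ and $R_f$ when $A=\partial f$.
The \emph{Douglas--Rachford operator} \cite{LM} and its \emph{minimal
displacement vector} are
\begin{equation}
\boxed{T=\Id-J_A+J_BR_A\qquad\text{and}\qquad v=P_{\overline{\ran}(\Id-T)}(0).}
\end{equation}
The output of the algorithm is the \emph{shadow sequence} $(J_AT^nx)_n$.

For $(A,B)=(\partial f,\partial g)$, Bauschke and Moursi
\cite[Theorem~6.9]{BM21} proved that the shadows converge to a minimizer of
$f+g(\cdot-v)$ if $0\in\dom f^*+\dom g^*$, $v\in\ran(\Id-T)$, and
$\partial f+\partial g(\cdot-v)$ has a zero. The last requirement is
restrictive, because after a nonzero shift by $v$ the two domains merely touch.
It fails, for instance, for two disjoint closed discs and a linear objective
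whose gradient is not parallel to $v$.

Our \emph{aim} is to describe the shadow sequence, up to an error that tends to
zero, with no hypothesis of this kind. Put $\log_0t=t$ and
$\log_{k+1}t=\log(\log_kt)$. By a \emph{Puiseux polynomial} we mean a finite,
possibly empty, sum $\sum_it^{\alpha_i}w_i$ with rational exponents
$\alpha_i\in\left]0,1\right]$ and with real or vector coefficients. A
\emph{log-Puiseux sum of depth at most $r$} is a function
\begin{equation}
t\mapsto Q_0(t)+Q_1(\log_1t)+\dots+Q_r(\log_rt),
\end{equation}
where each $Q_k$ is a Puiseux polynomial. Theorem~\ref{t:main} provides a
log-Puiseux sum $\Gamma_A$ and nonzero real log-Puiseux sums
$\theta_1,\dots,\theta_m$, all independent of the starting point $x$, with the
following properties.
\begin{itemize}
\item \textbf{(shadow expansion)} For every $x\in X$ there are
$\bar z,a_j,b_j\in X$ such that
\begin{equation}\label{e:main}
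J_AT^nx=\Gamma_A(n)+\bar z+\sum_{j=1}^m\big(a_j\cos\theta_j(n)+b_j\sin\theta_j(n)\big)+o(1).
\end{equation}
\item \textbf{(cluster set and centre)} If the shadows are bounded, then their
cluster set is a linear image of a torus, possibly a point. Their averages with
weights $1/(n\log_1n\cdots\log_{d+1}n)$ converge to $\bar z$. For
subdifferentials, $\bar z$ and all cluster points minimize $f+g(\cdot-v)$,
provided that this function is proper.
\item \textbf{(the possible phases)} Each $\theta_j$ is $o(\sqrt t)$.
Conversely, every nonzero real log-Puiseux sum that is $o(\sqrt t)$ is a phase
of some semialgebraic optimization problem with disjoint domains and bounded
shadows.
\end{itemize}
Thus shadows may oscillate forever like $\cos(n^{1/3})$ or $\cos(\log\log n)$,
and \emph{oscillations of this type are the only obstruction to the convergence
of bounded shadows}. We obtain \eqref{e:main} from an expansion with error
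$o(1)$ for the orbits of an arbitrary semialgebraic nonexpansive map on $X$
(Theorem~\ref{t:orbits}). Unlike \cite{BM21}, we do not treat
infinite-dimensional spaces. We also give no rate for the error term.

\subsection{A short history}

Pazy \cite{Pazy} proved in 1971 that $T^nx/n\to-v$, and Baillon, Bruck and
Reich \cite{BBR} improved this in 1978 to $T^nx-T^{n+1}x\to v$. The study of
inconsistent shadows started in 2004 with the work of Bauschke, Combettes and
Luke \cite{BCL} on two convex sets. The minimally perturbed, or \emph{normal},
problem was introduced in 2014 \cite{BHM}. In 2015, Bauschke, Dao and Moursi
\cite{BDM} asked for which nonexpansive maps the differences $T^nx-T^ny$
converge. Shadow convergence for two sets whose distance is attained followed
in 2017 \cite{BM17}, and the theorem quoted above in 2021. The splitting of $v$
into a primal and a dual part is studied in \cite{Banjac,BM21,Moursi}. Ryu, Liu
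and Yin \cite{RLY} dispensed with primal--dual solutions. Under strong duality
and $v=0$, they showed that the averaged objective values converge and that the
limit of the shadows, if there is one, is optimal.

Semialgebraic methods entered nonexpansive iteration through game theory. In
1976, Bewley and Kohlberg \cite{BK} approximated the value of an $n$-stage
stochastic game by fractional powers of $n$ with error $O(\log n)$; see also
\cite{Ney,BGV}. Kohlberg \cite{Kohl} found invariant half-lines for piecewise
linear nonexpansive maps. Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP}
obtained iterated logarithms for certain gradient flows by passing repeatedly
to logarithmic time. Our preparatory Section~\ref{s:drift} follows the ideas of
\cite{BK} and \cite{HKKP}. It locates the orbits up to a bounded error, which
is not enough to decide whether the shadows converge.

Our main task is to determine that bounded error. A single nonexpansive map or
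semigroup acts isometrically on its limit sets, as shown by Edelstein
\cite{Edel} and by Dafermos and Slemrod \cite{DS}. These results do not detect
the oscillations in \eqref{e:main}: in a frame moving with the orbit, $T$
converges to a map that fixes every cluster point. Instead, we construct almost
invariant measures, in the spirit of Krylov and Bogolyubov, from a minimal
displacement vector in a space of moments. Their covariances yield a
\emph{linear} recursion for the bounded error, which we solve as in Levinson's
theorem \cite{Lev}.

\subsection{Plan of the paper}

Section~\ref{s:aux} gathers tools on semialgebraic functions of iterated
logarithms. The drift is constructed in Section~\ref{s:drift}.
Section~\ref{s:rigid} contains the rigidity theorem, and the phases are
identified in Section~\ref{s:phases}. Section~\ref{s:shadows} returns to the
Douglas--Rachford operator and ends with the main result. We follow \cite{BC}
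for convex analysis and monotone operator theory.

\section{Background and auxiliary results}\label{s:aux}

Sequences and functions need only be defined for large arguments, and
``integrable'' means absolutely integrable near $+\infty$. For sequences of
numbers, vectors or matrices we write
\begin{equation}
\boxed{a_n\approx b_n\quad:\Leftrightarrow\quad\textstyle\sum_n\|a_n-b_n\|<+\infty.}
\end{equation}

\begin{fact}\label{f:DR}
Let $x\in X$.
\begin{enumerate}
\item \textup{(See \cite{BC,BBR}.)} $T$ is firmly nonexpansive,
$2T-\Id=R_BR_A$, and $T^nx-T^{n+1}x\to v$.
\item \textup{(See \cite[Remark~2.3, Propositions~3.3 and 5.1]{BM21}.)} Let
$(A,B)=(\partial f,\partial g)$ with $f,g\in\Gamma_0(X)$. Let $v_D$ and $v_R$
be the elements of least norm in $\overline{\dom f-\dom g}$ and
$\overline{\dom f^*+\dom g^*}$. Then $v=v_D+v_R$ and
$P_fT^nx-P_fT^{n+1}x\to v_R$.
\end{enumerate}
\end{fact}

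\begin{fact}[see \cite{BPR,BCR}]\label{f:sa}\
\begin{enumerate}
\item Sets defined by first-order formulas from semialgebraic sets are
semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic
selection.
\item A semialgebraic function $\phi\colon\RR^k\to\RR$ is $C^1$ outside the
zero set of some nonzero polynomial, and $Q(z,\phi(z))\equiv0$ for some nonzero
polynomial $Q$.
\item As $t\to+\infty$, a semialgebraic function of $t$ is either eventually
zero or asymptotic to $ct^\alpha$ with $c\neq0$ and $\alpha$ rational.
\item The Puiseux series over a real closed field form a real closed field.
\end{enumerate}
\end{fact}

In particular, $J_A$, $J_B$ and $T$ are semialgebraic. Partially defined
semialgebraic functions will be extended by zero. Set
\begin{equation}
\ell(t)=(\log_0t,\dots,\log_rt)\qquad\text{and}\qquad
\rho_k(\tau)=\frac1{\tau_0\cdots\tau_k}\quad(\rho_{-1}=1),
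\end{equation}
so that $\log_k'=\rho_{k-1}\circ\ell$. A function of $t$ is \emph{tame} if it
equals $\phi\circ\ell$ for some $r$ and some semialgebraic $\phi$.

\begin{lemma}\label{l:tame}
Let $Y\subseteq\RR^{r+1}$ be semialgebraic and let $y$ be tame.
\begin{enumerate}
\item The box $\ell(t)+[-1,1]^{r+1}$ either lies in $Y$ for all large $t$ or
misses $Y$ for all large $t$.
\item $y$ is eventually $C^1$, $y'$ is tame, and each coordinate of $y$ is
eventually monotone.
\item If $y$ is bounded, then it converges, $y'$ is integrable, and
$y(n+1)\approx y(n)$. If $y$ is integrable, then $y(t)\to0$ and $y(n)\approx0$.
If $y(t)=O(t)$, then $y'$ is bounded and $y(n+1)-y(n)\approx y'(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): On these boxes, the lexicographically largest monomial of a nonzero
polynomial dominates the others uniformly as $t\to+\infty$. Hence every
polynomial eventually has constant sign on them.

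(ii): Let $y=\phi\circ\ell$. The boxes eventually avoid the zero set in
Fact~\ref{f:sa}(ii), so $y'=(\sum_k\rho_{k-1}\partial_k\phi)\circ\ell$. By (i),
each coordinate of $y'$ eventually has constant sign.

(iii): Use the monotonicity of the coordinates of $y$ and of $y'$.
\end{proof}

The next lemma recognizes log-Puiseux sums. Let $e_0,\dots,e_r$ be the
standard basis of $\RR^{r+1}$.

\begin{lemma}\label{l:mono}
Let $s\colon\RR^{r+1}\to\RR$ be semialgebraic, and set
$\Delta_k(n)=s(\ell(n)+e_k)-s(\ell(n))$.
\begin{enumerate}
\item If $\Delta_k(n)=O(1)$ for every $k$, then $s(\ell(t))-\theta(t)$
converges for some log-Puiseux sum $\theta$ of depth at most $r$.
\item If $\Delta_k(n)=O(\rho_k(\ell(n)))$ for every $k$, then
$s(\ell(n))\approx\theta'(n)$ for some log-Puiseux sum $\theta$ of depth at
most $r+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_k=1$ in case (i) and $\chi_k=\rho_k$ in case (ii). There is $C$ such
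that eventually $|\partial_ks|\le C\chi_k$ along $\ell$. Otherwise, for every
$C$, the opposite inequality would eventually hold on the boxes of
Lemma~\ref{l:tame}(i), and the mean value theorem would contradict the
hypothesis.

The germs at $+\infty$ of the real functions $\phi\circ\ell$ form an ordered
field $\mathcal H$. By Fact~\ref{f:sa}(ii), it is algebraic over
$\RR(\tau_0,\dots,\tau_r)$. By Lemma~\ref{l:tame}(i), each $\partial_k$ is a
well-defined derivation of $\mathcal H$. Let $K_{r+1}=\RR$, and let $K_k$ be
the field of Puiseux series in $1/\tau_k$ over $K_{k+1}$. The field $K_0$ is
real closed and induces the same order on $\RR(\tau_0,\dots,\tau_r)$ as
$\mathcal H$ does. We may therefore regard $\mathcal H$ as an ordered subfield
of $K_0$. Since derivations extend uniquely to algebraic extensions,
$\partial_k$ acts term by term. Order exponent vectors lexicographically. Then
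every monomial $\tau^a$ of $s$ with $a_k\ne0$ satisfies
\begin{equation}\label{e:lex}
a\le e_k\quad\text{in case (i)},\qquad
a\le-(e_0+\dots+e_{k-1})\quad\text{in case (ii)}.
\end{equation}
We apply this with $k$ the last index for which $a_k\neq0$.

(i): By \eqref{e:lex}, every monomial of $s$ with $a>0$ has the form
$\tau_k^\alpha$ with $0<\alpha\le1$. There are finitely many of these, because
the exponents of a Puiseux series have a common denominator. Subtracting these
terms from $s$ leaves a bounded tame function, which converges.

(ii): By \eqref{e:lex}, every monomial of $s$ with $a\ge(-1,\dots,-1)$ is
either $1$ or $\rho_{k-1}\tau_k^\alpha$ with $-1\le\alpha<0$. Again there are
finitely many. Along $\ell$, they are the derivatives of $t$, of
$(\log_kt)^{\alpha+1}/(\alpha+1)$, or of $\log_{k+1}t$. Subtracting these terms
leaves a function that is $O(\tau^b)$ for some $b<(-1,\dots,-1)$, and
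$\sum_n\ell(n)^b$ is a convergent Bertrand series.
\end{proof}

We also need a weighted form of Weyl's equidistribution theorem; compare
\cite{Bosh}.

\begin{lemma}\label{l:weyl}
Let $\theta_1,\dots,\theta_m$ be real log-Puiseux sums of depth at most $r$
that are $o(t)$. Put $\Theta=(\theta_1,\dots,\theta_m)$ and
$\omega_n=\rho_r(\ell(n))$, and consider the torus
\begin{equation}\label{e:torus}
\TT=\big\{\vartheta\in(\RR/2\pi\ZZ)^m\ \big|\ \scal k\vartheta=0
\text{ for all }k\in\ZZ^m\text{ with }\scal k\Theta\equiv0\big\},
\end{equation}
with its Haar probability measure. For every continuous $h\colon\TT\to\CC$,
\begin{equation}
\frac{\sum_{n\le N}\omega_nh(\Theta(n))}{\sum_{n\le N}\omega_n}\to\int_\TT h.
\end{equation}
In particular, $\TT$ is the cluster set of $(\Theta(n))_n$ modulo $2\pi$.
\end{lemma}
\begin{proof}
It suffices to treat $h=e^{\ii\scal k\cdot}$ with
$\theta=\scal k\Theta\not\equiv0$. This is a nontrivial character of $\TT$, so
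its integral is zero. The derivative $\theta'$ tends to zero and is asymptotic
to a nonzero multiple of $(\log_jt)^\alpha\rho_j(\ell(t))$ for some $j\le r$
and $\alpha>0$. Hence $\omega_n/\theta'(n)$ tends to zero, eventually
monotonically, and
\[
\frac{\omega_n}{\ii\theta'(n)}\big(e^{\ii\theta(n+1)}-e^{\ii\theta(n)}\big)
=\omega_ne^{\ii\theta(n)}+o(\omega_n).
\]
Summation by parts shows that the left side has bounded partial sums, whereas
$\sum_n\omega_n=+\infty$.
\end{proof}

\section{The drift}\label{s:drift}

Here and in Section~\ref{s:phases},
\begin{equation}
\boxed{\text{$N\colon X\to X$ is nonexpansive and semialgebraic.}}
\end{equation}
The operator $M=\Id-N$ is maximally monotone. Its resolvents
$J_t=(\Id+tM)^{-1}$ are nonexpansive, and $J_tz$ is semialgebraic in $(t,z)$.
We look for a tame curve $x$ such that $x'+Mx$ is integrable. With
$x^\flat(t)=x(t)-tx'(t)$, the equation $x'+Mx=0$ reads $x=J_tx^\flat$. The
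first step is a version of the result of \cite{BK} for $N$.

\begin{proposition}\label{p:BK}
There is a Puiseux polynomial $\gamma$ such that $J_t\gamma^\flat(t)-\gamma(t)$
is bounded.
\end{proposition}
\begin{proof}
Write $r_\gamma=J_t\gamma^\flat-\gamma$ and start with $\gamma_0=0$. Since
$J_t(tM0)=0$, we have $r_{\gamma_0}=O(t)$. Suppose that $r_{\gamma_k}$ is
$O(t)$ and unbounded. Then it has exact order $t^{\beta_k}$ for a rational
$\beta_k\in\left]0,1\right]$. The limit
\[
F_k(z)=\lim_{t\to+\infty}t^{-\beta_k}
\big(J_t(\gamma_k^\flat(t)+t^{\beta_k}z)-\gamma_k(t)\big)
\]
exists for every $z$, because the expression is bounded and semialgebraic in
$t$. The map $F_k$ is nonexpansive and $F_k(0)\neq0$. Banach's fixed point
theorem yields $w_k$ with
\begin{equation}\label{e:wk}
w_k=F_k\big((1-\beta_k)w_k\big).
\end{equation}
Set $\gamma_{k+1}=\gamma_k+t^{\beta_k}w_k$. Then
$\gamma_{k+1}^\flat=\gamma_k^\flat+(1-\beta_k)t^{\beta_k}w_k$, so
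$r_{\gamma_{k+1}}=o(t^{\beta_k})$. We must show that this process stops. Assume
that it does not, so that $\beta_0>\beta_1>\dots>0$.

Fix a coordinate $i$ and a nonzero polynomial $Q$ with
$Q(t,z,(J_tz)_i)\equiv0$. In $X\times\RR$, put
\[
a_k(t)=\big(\gamma_k^\flat(t),\gamma_k(t)_i\big)\quad\text{and}\quad
\xi_k=\big((1-\beta_k)w_k,(w_k)_i\big),
\]
so that $a_{k+1}=a_k+t^{\beta_k}\xi_k$. The function
$Q(t,a_k(t)+t^{\beta_k}\xi)$ is a nonzero finite sum of powers of $t$ whose
coefficients are polynomials in $\xi$. Let $H_k\neq0$ be the coefficient of the
highest power. Dividing by that power and passing to the limit gives
\begin{equation}\label{e:HF}
(\forall z\in X)\quad H_k(z,F_k(z)_i)=0.
\end{equation}

Let $\nu_j$ be the highest exponent of $t$ in the part of
$Q(t,a_{k+1}(t)+\eta)$ that is homogeneous of degree $j$ in $\eta$. The degrees
present in $H_k(\xi_k+\cdot)$ are the maximizers of $j\mapsto\nu_j+j\beta_k$,
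and those present in $H_{k+1}$ are the maximizers of
$j\mapsto\nu_j+j\beta_{k+1}$. Since $\beta_{k+1}<\beta_k$, the degree of
$H_{k+1}$ is at most the lowest degree present in $H_k(\xi_k+\cdot)$. Hence
$\deg H_k$ is eventually constant, and then $\widetilde H_k=H_k(\xi_k+\cdot)$
is homogeneous.

For infinitely many $k$, the number $\beta_k$ lies outside the discrete group
$\Lambda_k$ generated by $1,\beta_0,\dots,\beta_{k-1}$. Take such a $k$, so
large that $\widetilde H_k$ is homogeneous for every $i$. The exponents of $t$
in the degree $j$ part of $Q(t,a_k(t)+t^{\beta_k}\xi)$ belong to
$j\beta_k+\Lambda_k$. Therefore $H_k=\widetilde H_k(\cdot-\xi_k)$ does not
contain two consecutive degrees. Its part of degree $\deg H_k-1$, namely
$-\scal{\nabla\widetilde H_k}{\xi_k}$, thus vanishes, and $H_k$ is constant in
the direction $\xi_k$. Now \eqref{e:HF} gives
\[
(\forall z\in X)(\forall s\in\RR)\quad
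H_k\big(z,\,F_k(z+s(1-\beta_k)w_k)_i-s(w_k)_i\big)=0.
\]
For $z$ in a dense set, $H_k(z,\cdot)$ has finitely many roots, so the second
argument does not depend on $s$. By continuity, this is true for every $z$.
Taking $z=0$ and $s\in\{0,1\}$ for each $i$, and using \eqref{e:wk}, we get
$F_k(0)=0$. This is a contradiction.
\end{proof}

Fix such a $\gamma$ and define
\begin{equation}
N_tz=J_t(\gamma^\flat(t)+z)-\gamma(t)\qquad\text{and}\qquad
\widehat Nz=\lim_{t\to+\infty}N_tz.
\end{equation}
The limit exists by Proposition~\ref{p:BK} and Fact~\ref{f:sa}(iii). It is
locally uniform, and $\widehat N$ is again nonexpansive and semialgebraic. The
supremum of all $R\in[0,t]$ such that $R\|N_tz-\widehat Nz\|\le1$ whenever
$\|z\|\le R$ is semialgebraic in $t$ and tends to $+\infty$. Hence there is
$\eps>0$ such that, for large $t$,
\begin{equation}\label{e:rate}
\|z\|\le t^\eps\quad\Rightarrow\quad\|N_tz-\widehat Nz\|\le t^{-\eps}.
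\end{equation}

The \emph{lineality space} of a set $Y$ is the largest linear subspace
$\Lambda$ with $Y+\Lambda=Y$. Let $\lin N\in\{0,\dots,d\}$ be the dimension of
the lineality space of $\gra N$.

\begin{lemma}\label{l:lin}
Either $\lin\widehat N>\lin N$, or there are $c,w\in X$ such that $M(c+tw)=-w$
for all $t\in\RR$.
\end{lemma}
\begin{proof}
The lineality space of $\gra M$ has dimension $\lin N$. It has the form
$\Lambda=\{(a,La)\mid a\in W\}$, where $W$ is a subspace and $L$ is linear. Put
$\Phi_t(x,x^*)=(x+tx^*,x)$ and $\pi(t)=(\gamma(t),-\gamma'(t))$. Then
$\gra N_t=\Phi_t(\gra M-\pi(t))$. The function
\[
D(t,s)=\dist\big(\Phi_t(\pi(s)-\pi(t)),\Phi_t\Lambda\big)
\]
is continuous and vanishes when $s=t$. So one of two cases occurs.

\emph{Case 1: $D(t_n,s_n)=1$ for some $t_n\to+\infty$ and $s_n$ with
$s_n/t_n\to1$.} Let $\zeta_n$ be the component of
$\Phi_{t_n}(\pi(s_n)-\pi(t_n))$ orthogonal to $\Phi_{t_n}\Lambda$. Then
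\[
\gra N_{t_n}=\gra N_{t_n}+\Phi_{t_n}\Lambda
=\Phi_{t_n}\Phi_{s_n}^{-1}(\gra N_{s_n})+\zeta_n.
\]
Since $\Phi_t\Phi_s^{-1}(z,x)=(x+(t/s)(z-x),x)$, we have
$\Phi_{t_n}\Phi_{s_n}^{-1}\to\Id$. Along a subsequence, $\Phi_{t_n}\Lambda$
tends to a subspace $\Lambda_\infty$ of dimension $\lin N$, and $\zeta_n$ tends
to a unit vector $\zeta\perp\Lambda_\infty$. In the limit, $\gra\widehat N$ is
invariant under translation by $\Lambda_\infty$ and by $\zeta$. The numbers $s$
with $\gra\widehat N+s\zeta=\gra\widehat N$ form a semialgebraic subgroup of
$\RR$ containing $\ZZ$, which must be $\RR$. Thus $\lin\widehat N>\lin N$.

\emph{Case 2: there is $\sigma>1$ such that $D(t,\sigma t)<1$ for large $t$.}
Then there are $a(t)\in W$ with
\[
\gamma(\sigma t)-\gamma(t)=a(t)+O(1)\quad\text{and}\quad
La(t)=\gamma'(t)-\gamma'(\sigma t)+O(1/t)=O(1).
\]
The first relation puts all coefficients of $\gamma$ in $W$, and the second
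then puts them in $\ker L$. So $M$ is invariant under translation by their
span. Hence $M(N_t0)=M(\gamma(t)+N_t0)=-\gamma'(t)-N_t0/t$. The vectors
$c=\widehat N0$ and $w=\lim\gamma'(t)$ are as required.
\end{proof}

\begin{proposition}\label{p:drift}
There is a log-Puiseux sum $\Gamma$ of depth at most $d$ such that
$(N^nz-\Gamma(n))_n$ is bounded for every $z\in X$.
\end{proposition}
\begin{proof}
We prove the following by induction on $r$. If $\lin N\ge d-r$, then there is a
tame curve $x$, at bounded distance from a log-Puiseux sum of depth at most
$r$, such that $x'+Mx$ is integrable.

In the second alternative of Lemma~\ref{l:lin}, take $x(t)=c+tw$. Otherwise
$r\ge1$, and the inductive hypothesis provides such a curve $y$ for
$\widehat N$, with depth at most $r-1$. Set
\[
x(t)=\gamma(t)+N_t\,y(\log t)=\gamma(t)+y(\log t)+u(t).
\]
Both $x$ and $u$ are tame. As $y(\log t)=O(\log t)$, \eqref{e:rate} gives
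\[
y'(\log t)-u(t)=(y'+y-\widehat Ny)(\log t)+O(t^{-\eps}).
\]
The right side tends to zero and becomes integrable when divided by $t$. Since
$y'$ is bounded, so is $u$, and hence $u'$ is integrable. The definition of
$J_t$ yields $tMx=-t\gamma'-u$. Therefore $x'+Mx=u'+(y'(\log t)-u)/t$ is
integrable, which completes the induction.

Now take $r=d$. By Lemma~\ref{l:tame}(iii),
$x(n+1)\approx x(n)+x'(n)\approx Nx(n)$. Because $N$ is nonexpansive,
$N^nz-x(n)$ is bounded.
\end{proof}

\section{Rigidity}\label{s:rigid}

Subtracting the drift turns the iteration of $N$ into a nonstationary iteration
with bounded orbits. We study such iterations in general. Fix an o-minimal
structure on the real field. Fact~\ref{f:sa}(i) remains true with ``definable''
in place of ``semialgebraic'', and definable functions of one variable are
eventually monotone \cite{vdD}. Fix also a sequence of parameter vectors
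$(\ell_n)_n$ such that
\begin{equation}\label{e:param}
\boxed{\text{$(\phi(\ell_n))_n$ is eventually monotone for every definable real function $\phi$.}}
\end{equation}
This holds for $\ell_n=n$ in any o-minimal structure. By Lemma~\ref{l:tame}, it
also holds for $\ell_n=\ell(n)$ in the semialgebraic structure. Sequences of
the form $(\phi(\ell_n))_n$ are called \emph{tame}. A bounded tame sequence
$(a_n)_n$ converges and satisfies $a_{n+1}\approx a_n$.

Let $S$ be a definable map, and suppose that
\begin{equation}
\boxed{\text{each $S_n=S(\ell_n,\cdot)\colon X\to X$ is nonexpansive.}}
\end{equation}
A \emph{quasi-orbit} is a bounded sequence $(y_n)_n$ with
$y_{n+1}\approx S_ny_n$. We assume that a quasi-orbit exists, so that the maps
$S_n$ are uniformly bounded on bounded sets.

Put $\Psi(z)=(z,zz^{\mathsf T})$. A \emph{stationary family} is a sequence of
probability measures $\mu_n$ on $X$, given by a fixed finite number of bounded
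tame sequences of atoms and weights, such that
\begin{equation}\label{e:stat}
\int\Psi(S_nz)\,d\mu_n(z)\approx\int\Psi(z)\,d\mu_n(z).
\end{equation}
Its atoms and weights converge, and so define a limit measure $\mu_\infty$.

\begin{lemma}\label{l:KB}
Suppose that a compact definable set $K$ contains all but finitely many terms
of a quasi-orbit $(y_n)_n$. Then some stationary family is supported in $K$.
\end{lemma}
\begin{proof}
Let $v_n$ be the element of least norm in the compact convex set
\[
\operatorname{conv}\{\Psi(z)-\Psi(S_nz)\mid z\in K\}.
\]
By Carath\'eodory's theorem and definable choice,
$v_n=\int(\Psi(z)-\Psi(S_nz))\,d\mu_n(z)$ for measures $\mu_n$ on $K$ with a
fixed number of tame atoms and weights. It remains to show that $v_n\approx0$.
By \eqref{e:param}, we may assume that $v_n\neq0$ for all large $n$. Then
$\nu_n=v_n/\|v_n\|$ is bounded and tame, and the projection theorem gives
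\[
\|v_n\|\le\scal{\nu_n}{\Psi(y_n)-\Psi(S_ny_n)}
\approx\scal{\nu_n}{\Psi(y_n)}-\scal{\nu_{n+1}}{\Psi(y_{n+1})}.
\]
The last expression has bounded partial sums.
\end{proof}

Given a stationary family, let $z$ be a random vector with law $\mu_n$, and set
\begin{equation}\label{e:moments}
c_n=\EE z,\quad a=z-c_n,\quad b=S_nz-c_n,\quad
\Sigma_n=\EE\,aa^{\mathsf T},\quad G_n=\EE\,ba^{\mathsf T}.
\end{equation}
The sequences $c_n$, $\Sigma_n$ and $G_n$ are bounded and tame, and
\eqref{e:stat} implies
\begin{equation}\label{e:stat2}
\EE b\approx0\qquad\text{and}\qquad\EE\,bb^{\mathsf T}\approx\Sigma_n.
\end{equation}
The affine hull of the support of $\mu_\infty$ is $c+V$, where $c=\lim c_n$ and
$V=\ran\lim\Sigma_n$. We write $(\tilde z,\tilde a,\tilde b)$ for an
independent copy of $(z,a,b)$, and we put
\[
\delta_n(y,z)=\|y-z\|^2-\|S_ny-S_nz\|^2\ge0.
\]
The following lemma extracts linear relations from the nonlinear iteration.

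\begin{lemma}[\textbf{the linearization lemma}]\label{l:linear}
Every stationary family has the following properties.
\begin{enumerate}
\item $\EE\,\delta_n(z,\tilde z)\approx0$,\quad
$G_n^{\mathsf T}G_n\approx\Sigma_n^2$,\quad and\quad
$G_n\Sigma_n\approx\Sigma_nG_n$.
\item If $(y_n)_n$ is a quasi-orbit and $u_n=y_n-c_n$, then $\|u_n\|$ converges
and $G_n^{\mathsf T}u_{n+1}\approx\Sigma_nu_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\eps_n)_n$ be a summable bound for the two errors in \eqref{e:stat2}. Put
\[
\kappa_n(y,z)=\scal{y-c_n}{z-c_n}-\scal{S_ny-c_n}{S_nz-c_n},
\]
so that
\begin{equation}\label{e:polar}
\delta_n(y,z)=\kappa_n(y,y)+\kappa_n(z,z)-2\kappa_n(y,z).
\end{equation}
The estimates that follow are uniform for $y$ in a bounded set. By
\eqref{e:stat2} and $\EE a=0$, both $\EE\kappa_n(z,z)$ and $\EE\kappa_n(y,z)$
are $O(\eps_n)$. Hence
\begin{equation}\label{e:lower}
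0\le\EE\,\delta_n(y,z)=\kappa_n(y,y)+O(\eps_n).
\end{equation}
It follows that $|\kappa_n(y,y)|\le\kappa_n(y,y)+O(\eps_n)$, and integration
gives $\EE|\kappa_n(z,z)|=O(\eps_n)$. Inserting these bounds into
\eqref{e:polar}, we find
\begin{equation}\label{e:abs}
\EE|\kappa_n(y,z)|\le\kappa_n(y,y)+O(\eps_n).
\end{equation}

(i): Integrate \eqref{e:lower} and \eqref{e:abs} in $y$ with respect to
$\mu_n$. This gives $\EE\,\delta_n(z,\tilde z)\approx0$ and
$\EE|\kappa_n(z,\tilde z)|\approx0$. Since $a$, $b$ and $\tilde a$ are bounded,
independence yields
\begin{align*}
0&\approx\EE\big[\kappa_n(z,\tilde z)\,a\tilde a^{\mathsf T}\big]
=\Sigma_n^2-G_n^{\mathsf T}G_n,\\
0&\approx\EE\big[\kappa_n(z,\tilde z)\,b\tilde a^{\mathsf T}\big]
=G_n\Sigma_n-(\EE\,bb^{\mathsf T})G_n\approx G_n\Sigma_n-\Sigma_nG_n.
\end{align*}

(ii): We have $S_ny_n-c_n\approx u_{n+1}$, so
$\kappa_n(y_n,y_n)\approx\|u_n\|^2-\|u_{n+1}\|^2$. Thus $\kappa_n(y_n,y_n)$ has
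bounded partial sums, and its negative part is summable by \eqref{e:lower}.
Therefore $\kappa_n(y_n,y_n)\approx0$, and $\|u_n\|$ converges. Finally,
\eqref{e:abs} gives
\[
0\approx\EE[\kappa_n(y_n,z)\,a]=\Sigma_nu_n-G_n^{\mathsf T}(S_ny_n-c_n)
\approx\Sigma_nu_n-G_n^{\mathsf T}u_{n+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:modes}
Consider a stationary family and let $k=\dim V$. For $1\le j\le k$, there are
bounded tame sequences $\psi_{j,n},h_{j,n}\in\CC^d$ and $\lambda_{j,n}\in\CC$
such that
\begin{equation}\label{e:modes}
|\lambda_{j,n}|=\|\psi_{j,n}\|=1,\qquad\Sigma_nh_{j,n}=\psi_{j,n},\qquad
G_nh_{j,n}\approx\lambda_{j,n}\psi_{j,n}.
\end{equation}
Moreover, the limits $\psi_j=\lim_n\psi_{j,n}$ form an orthonormal basis of
$V+\ii V$.
\end{lemma}
\begin{proof}
We suppress the index $n$ and make all choices definably. Choose an orthonormal
eigenbasis $f_1,\dots,f_d$ of $\Sigma$, with eigenvalues
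$\sigma_1\ge\dots\ge\sigma_d$. Exactly the first $k$ eigenvalues have positive
limits. By Lemma~\ref{l:linear}(i),
$(\sigma_j-\sigma_i)\scal{f_i}{Gf_j}\approx0$. Hence
$\scal{f_i}{Gf_j}\approx0$ whenever $j\le k<i$.

Let $F$ and $H$ be the $d\times k$ matrices with columns $f_j$ and
$f_j/\sigma_j$, and put $C=F^{\mathsf T}GH$. Then $\Sigma H=F$ and
$GH\approx FC$, so
\[
C^{\mathsf T}C\approx H^{\mathsf T}G^{\mathsf T}GH
\approx H^{\mathsf T}\Sigma^2H=\Id.
\]
Consequently, the orthogonal matrix $U=C(C^{\mathsf T}C)^{-1/2}$ is defined for
large $n$, and $U\approx C$. Choose an orthonormal basis $\eta_1,\dots,\eta_k$
of $\CC^k$ with $U\eta_j=\lambda_j\eta_j$, and set $\psi_j=F\eta_j$ and
$h_j=H\eta_j$.
\end{proof}

\begin{theorem}[\textbf{rigidity}]\label{t:rigid}
Choose a stationary family for which $k=\dim V$ is largest, and take $c$,
$\psi_j$ and $\lambda_{j,n}$ as above.
\begin{enumerate}
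\item For every quasi-orbit $(y_n)_n$, there are $\xi_1,\dots,\xi_k\in\CC$ such
that
\[
y_n=c+\sum_{j=1}^k\xi_j\Big(\prod_{i<n}\lambda_{j,i}\Big)\psi_j+o(1).
\]
\item If every $S_n$ is firmly nonexpansive, then
$\sum_n|1-\lambda_{j,n}|^2<+\infty$.
\item If every $S_n$ is the proximal mapping of a function in $\Gamma_0(X)$,
then $\lambda_{j,n}\approx1$, and every quasi-orbit converges.
\end{enumerate}
\end{theorem}
\begin{proof}
Stationary families exist by Lemma~\ref{l:KB}, and the average of two of them
is stationary. By maximality, the limit measure of \emph{every} stationary
family is therefore supported in $c+V$.

(i): Let $u_n=y_n-c_n$. Multiply the relation in Lemma~\ref{l:linear}(ii) by
the conjugate transpose $h_{j,n}^*$ and use \eqref{e:modes}. This gives
\[
\psi_{j,n+1}^*u_{n+1}\approx\psi_{j,n}^*u_{n+1}
\approx\lambda_{j,n}\,\psi_{j,n}^*u_n.
\]
So $\psi_{j,n}^*u_n/\prod_{i<n}\lambda_{j,i}$ has summable increments, and we
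call its limit $\xi_j$. This proves the formula for the projection of $y_n$
onto $c+V$.

Since $\|u_n\|$ and all $|\psi_j^*u_n|$ converge, $\dist(y_n,c+V)$ has a limit
$\eta$. Suppose that $\eta>0$. Then $(y_n)_n$ eventually lies in
\[
K=\big\{z\ \big|\ \|z\|\le\textstyle\sup_n\|y_n\|,\ \dist(z,c+V)\ge\eta/2\big\}.
\]
Lemma~\ref{l:KB} gives a stationary family whose limit measure is supported in
$K$. This is impossible, so $\eta=0$.

(ii): Here $\|(a-b)-(\tilde a-\tilde b)\|^2\le\delta_n(z,\tilde z)$. With
Lemma~\ref{l:linear}(i) and $\EE(a-b)\approx0$, we get $\EE\|a-b\|^2\approx0$,
and hence $\|\Sigma_n-G_n\|^2\approx0$. Now use
$(\Sigma_n-G_n)h_{j,n}\approx(1-\lambda_{j,n})\psi_{j,n}$.

(iii): The map $D=\Id-S_n$ is also a proximal mapping. It is thus cyclically
monotone, and $\scal{Dz-D\tilde z}{z-\tilde z}\le\delta_n(z,\tilde z)$. Let
$\hat z$ be a third independent copy of $z$, and put
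$\chi=\scal{Dz-D\hat z}{\hat z-\tilde z}$. Cyclic monotonicity for three points
gives
\[
\chi\le\scal{Dz-D\tilde z}{z-\tilde z}\le\delta_n(z,\tilde z).
\]
The same inequality with $z$ and $\hat z$ exchanged gives
$-\chi\le\delta_n(\hat z,\tilde z)+\delta_n(z,\hat z)$. So $\EE|\chi|\approx0$,
and
\[
0\approx\EE[\chi\,a\tilde a^{\mathsf T}]=(G_n^{\mathsf T}-\Sigma_n)\Sigma_n.
\]
Multiplying by $h_{j,n}^*$ on the left and by $h_{j,n}$ on the right yields
$\overline{\lambda_{j,n}}\approx1$. Hence the products in (i) converge.
\end{proof}

\section{The phases}\label{s:phases}

We return to the map $N$. Tameness of the multipliers $\lambda_{j,n}$ is not
enough to give the phases in finite form: the antiderivative of
$t^{-3/4}/\log t$, for example, is not within a bounded distance of any
log-Puiseux sum. We exclude such terms by varying the iterated logarithms
independently of each other.

\begin{theorem}[\textbf{orbits up to $o(1)$}]\label{t:orbits}
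Let $\Gamma$ be as in Proposition~\ref{p:drift}. There are $c\in X$,
orthonormal vectors $\psi_1,\dots,\psi_k\in\CC^d$, and real log-Puiseux sums
$\theta_1,\dots,\theta_k$ of depth at most $d+1$ with the following property.
For every $x\in X$, there are $\xi_1(x),\dots,\xi_k(x)\in\CC$ such that
\begin{equation}\label{e:orbits}
N^nx=\Gamma(n)+c+\sum_{j=1}^k\xi_j(x)\,e^{\ii\theta_j(n)}\psi_j+o(1).
\end{equation}
If $N$ is firmly nonexpansive, then one can take $\theta_j(t)=o(\sqrt t)$. If
$N$ is a proximal mapping, then $N^nx-\Gamma(n)$ converges.
\end{theorem}
\begin{proof}
Write $\Gamma(t)=\sum_{i=0}^dQ_i(\log_it)$. For
$\tau\in\left]0,+\infty\right[^{d+1}$, set
\[
\Gamma[\tau]=\sum_iQ_i(\tau_i),\qquad
\dot\Gamma[\tau]=\sum_i\rho_{i-1}(\tau)Q_i'(\tau_i),
\]
and
\begin{equation}\label{e:frame}
S(\tau,z)=N(\Gamma[\tau]+z)-\Gamma[\tau]-\dot\Gamma[\tau].
\end{equation}
Take $\ell_n=\ell(n)$. Since
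$\dot\Gamma[\ell_n]=\Gamma'(n)\approx\Gamma(n+1)-\Gamma(n)$, every sequence
$N^nx-\Gamma(n)$ is a quasi-orbit. So Theorem~\ref{t:rigid} applies in the
semialgebraic structure. If $N$ is firmly nonexpansive or a proximal mapping,
then so is each $S_n$. In particular, the last assertion follows from
Theorem~\ref{t:rigid}(iii).

Fix $j$ and drop it from the notation. The atoms and weights of the stationary
family, the moments \eqref{e:moments}, and $h,\psi,\lambda$ are semialgebraic
functions of $\tau$ evaluated at $\ell_n$. We claim that
\begin{equation}\label{e:claim}
(\forall i\in\{0,\dots,d\})\quad
\lambda(\ell_n+e_i)-\lambda(\ell_n)=O(\rho_i(\ell_n)).
\end{equation}
Because $\sum_n\rho_d(\ell_n)=+\infty$, the norm of a summable tame sequence is
eventually at most $\rho_d(\ell_n)$. By Lemma~\ref{l:tame}(i), semialgebraic
conditions pass from $\ell_n$ to $\ell_n+e_i$. For large $n$, the following
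therefore hold at both points:
\begin{itemize}[nosep]
\item the weights define a probability measure with moments \eqref{e:moments};
\item the atoms, their images under $S(\tau,\cdot)$, and $h$ are bounded
independently of $n$;
\item \eqref{e:stat2} and \eqref{e:modes} hold with errors at most
$\rho_d(\tau)$;
\item $\psi(\tau)$ is within $1/4$ of $\lim_n\psi(\ell_n)$.
\end{itemize}
Mark the quantities at $\ell_n+e_i$ with a tilde, and let $z$ and $\tilde z$ be
independent. Put
\[
p=\Gamma[\ell_n]+c_n-\Gamma[\ell_n+e_i]-\tilde c_n\quad\text{and}\quad
\nu=\dot\Gamma[\ell_n]-\dot\Gamma[\ell_n+e_i].
\]
Then $p=O(1)$ and $\nu=O(\rho_i(\ell_n))$, because a Puiseux polynomial $Q$ has
$Q'(t)=O(1)$ and $Q''(t)=O(1/t)$. Nonexpansiveness of $N$ at the points
$\Gamma[\ell_n]+z$ and $\Gamma[\ell_n+e_i]+\tilde z$ says that
\[
\delta=\|p+a-\tilde a\|^2-\|p+\nu+b-\tilde b\|^2\ge0.
\]
Expanding the squares and using \eqref{e:stat2}, we get
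$\EE\delta=O(\rho_i(\ell_n))$. Since $\EE a=\EE\tilde a=0$, only the terms of
$\delta$ that involve both $z$ and $\tilde z$ contribute to
$\EE[\delta\,a\tilde a^{\mathsf T}]$. Thus
\[
2\big(G^{\mathsf T}\widetilde G-\Sigma\widetilde\Sigma\big)
=\EE[\delta\,a\tilde a^{\mathsf T}]=O(\rho_i(\ell_n)).
\]
Multiplying by $h^*$ and $\tilde h$ gives
$(\bar\lambda\tilde\lambda-1)\,\psi^*\tilde\psi=O(\rho_i(\ell_n))$. As
$|\psi^*\tilde\psi|\ge1/2$, this proves \eqref{e:claim}.

Write $\lim\lambda_n=e^{\ii\alpha}$ with $\alpha\in\left]-\pi,\pi\right]$, and
let $s=\operatorname{Im}(e^{-\ii\alpha}\lambda)$. For large $n$, we have
$\lambda_n=e^{\ii\varphi_n}$ with $\varphi_n=\alpha+\arcsin s(\ell_n)$. By
\eqref{e:claim} and Lemma~\ref{l:mono}(ii), $s(\ell_n)\approx\vartheta'(n)$ for
a log-Puiseux sum $\vartheta$ of depth at most $d+1$. Since $s(\ell_n)\to0$, we
can write $\vartheta'=Q'+O(1/t)$, where $Q$ is a Puiseux polynomial and
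$Q'=O(t^{-\eps})$ for some $\eps\in\left]0,1\right[$. The function
$u\mapsto\arcsin u-u$ has derivative $O(u^2)$ near $0$, so
\[
\varphi_n\approx\alpha+\vartheta'(n)+\big(\arcsin Q'(n)-Q'(n)\big).
\]
By Taylor's formula, the bracket is, up to a summable error, a finite
combination of powers $n^\beta$ with rational $\beta\in\left[-1,0\right[$.
Hence $\varphi_n\approx\theta'(n)\approx\theta(n+1)-\theta(n)$ for a
log-Puiseux sum $\theta$ of depth at most $d+1$. Therefore
$e^{-\ii\theta(n)}\prod_{i<n}\lambda_i$ converges, and
Theorem~\ref{t:rigid}(i) becomes \eqref{e:orbits}.

If $N$ is firmly nonexpansive, then Theorem~\ref{t:rigid}(ii) gives $\alpha=0$
and $\sum_n\theta'(n)^2<+\infty$. This forces $\theta(t)=o(\sqrt t)$.
\end{proof}

\begin{remark}
\rm For semialgebraic maps, \eqref{e:orbits} describes the differences studied
in \cite{BDM}: up to $o(1)$, the vector $N^nx-N^ny$ is the image of a fixed
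vector under a sequence of commuting unitary maps that do not depend on $x$ and
$y$. For proximal mappings, the differences always converge.
\end{remark}

\section{Shadow asymptotics!}\label{s:shadows}

We now apply Theorem~\ref{t:orbits} to $N=T$. Let $\theta_1,\dots,\theta_m$ be
those phases that are not identically zero, and put
$\Theta=(\theta_1,\dots,\theta_m)$. Let $\TT$ be the torus \eqref{e:torus}, and
set
\begin{equation}
\boxed{\omega_n=\frac1{n\log_1n\cdots\log_{d+1}n}.}
\end{equation}
A \emph{wave with centre $\bar z\in X$} is a map
\[
Z\colon\TT\to X\colon\vartheta\mapsto
\bar z+\sum_{j=1}^m(a_j\cos\vartheta_j+b_j\sin\vartheta_j),
\qquad a_j,b_j\in X.
\]
Since no $\theta_j$ is zero, $\bar z=\int_\TT Z$. Taking real parts in
\eqref{e:orbits}, we see that for every $x\in X$ there is a wave $Y$ with
\begin{equation}\label{e:gov}
T^nx=\Gamma(n)+Y(\Theta(n))+o(1).
\end{equation}
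Although $J_A$ is nonlinear, applying it creates no higher harmonics.

\begin{proposition}\label{p:shadow}
There is a log-Puiseux sum $\Gamma_A$ of depth at most $d$ with the following
property. For every $x\in X$, there is a wave $Z$ such that
$J_AT^nx=\Gamma_A(n)+Z(\Theta(n))+o(1)$.
\end{proposition}
\begin{proof}
The coordinates of $\tau\mapsto J_A\Gamma[\tau]$ satisfy the hypothesis of
Lemma~\ref{l:mono}(i). So there is $\Gamma_A$ such that
$J_A\Gamma(n)-\Gamma_A(n)$ converges.

Let $S_n$ be given by \eqref{e:frame}. Since bounded tame sequences converge,
the limits
\[
S_\infty y=\lim_nS_ny\quad\text{and}\quad
R_\infty y=\lim_n\big(R_A(\Gamma(n)+y)-R_A\Gamma(n)\big)
\]
exist for every $y$. They are locally uniform by nonexpansiveness. Put
$y_n=T^nx-\Gamma(n)$, and let $\Omega$ be the cluster set of $(y_n)_n$. As
$\Theta'(t)\to0$, \eqref{e:gov} gives $y_{n+1}-y_n\to0$. Hence $S_\infty$ fixes
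every point of $\Omega$. For $y,\tilde y\in\Omega$, the identity
$2T-\Id=R_BR_A$ now yields
\[
\|y-\tilde y\|=\|(2S_\infty-\Id)y-(2S_\infty-\Id)\tilde y\|
\le\|R_\infty y-R_\infty\tilde y\|\le\|y-\tilde y\|.
\]
So $R_\infty$ is isometric on $\Omega$, and it therefore agrees on $\Omega$
with an affine map $L$. Since $\dist(y_n,\Omega)\to0$, we obtain
\[
J_AT^nx=J_A\Gamma(n)+\tfrac12(y_n+Ly_n)+o(1).
\]
An affine image of a wave is a wave, so the result follows from \eqref{e:gov}.
\end{proof}

The next proof combines equidistribution with the function value inequality of
\cite[Lemma~4]{RLY}, adapted to $v\neq0$ as in \cite[Section~6]{BM21}.

\begin{proposition}\label{p:opt}
Let $(A,B)=(\partial f,\partial g)$ with $f,g\in\Gamma_0(X)$. Suppose that
$\Gamma_A=0$ and that $F=f+g(\cdot-v)$ is proper. Then, for $x$ and $Z$ as in
Proposition~\ref{p:shadow}, the centre of $Z$ and all points of $Z(\TT)$
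minimize $F$.
\end{proposition}
\begin{proof}
Put $x_n=T^nx$, $p_n=P_fx_n$, $q_n=P_gR_fx_n$ and $u_n=x_n+nv$. Then
\[
r_n=p_n-q_n-v=u_n-u_{n+1}\to0.
\]
Because $(p_n)_n$ is bounded, Fact~\ref{f:DR}(ii) gives $v_R=0$ and $v=v_D$.
Let $y\in\dom F$. The projection theorem yields $\scal v{r_n}\ge0$ and
$\scal v{q_n+v-y}\le0$. Moreover, $x_n-p_n\in\partial f(p_n)$ and
$v+r_n-(x_n-p_n)\in\partial g(q_n)$. Therefore
\begin{align*}
f(p_n)+g(q_n)-F(y)
&\le\scal{x_n-p_n}{p_n-y}+\scal{v+r_n-(x_n-p_n)}{q_n+v-y}\\
&=\scal{r_n}{u_{n+1}-y}-n\scal v{r_n}+\scal v{q_n+v-y}\\
&\le\tfrac12\|u_n-y\|^2-\tfrac12\|u_{n+1}-y\|^2.
\end{align*}
The partial sums of the left side are thus bounded above. Since $(\omega_n)_n$
decreases, they remain bounded above when the $n$th term is multiplied by
$\omega_n$.

The Moreau envelopes $f_k$ and $g_k$ with parameter $1/k$ are continuous and
increase to $f$ and $g$. Replace $f,g$ by $f_k,g_k$ in the weighted sums,
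divide by $\sum\omega_n$, and apply Lemma~\ref{l:weyl}. This gives
$\int_\TT(f_k(Z)+g_k(Z-v))\le F(y)$. By monotone convergence,
$\int_\TT F(Z)\le\inf F$. Hence $\inf F$ is finite, and $F(Z)=\inf F$ almost
everywhere. By lower semicontinuity, this holds everywhere on $\TT$. The centre
$\int_\TT Z$ is a minimizer by convexity.
\end{proof}

We now show that all admissible phases occur, and that they occur
simultaneously. The construction uses Spingarn's observation \cite{Spin} that a
proximal step can be realized as a splitting step with a subspace.

\begin{example}\label{ex:all}
Let $\theta_1,\dots,\theta_m$ be any real log-Puiseux sums of depth at most $r$
that are $o(\sqrt t)$. Let $X=\RR^m\times\RR^{r+1+m}$, and let $f$ be the
indicator function of $\RR^m\times\{0\}$. There is a semialgebraic
$g\in\Gamma_0(X)$ such that, for $(A,B)=(\partial f,\partial g)$:
\begin{enumerate}
\item Every shadow sequence is bounded.
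\item $\dom f$ and $\dom g$ are at distance $1$, and $f+g(\cdot-v)$ is the
indicator function of $[-1,1]^m\times\{0\}$.
\item For every $\eta>0$, all $x$ in some nonempty open set satisfy
\[
\limsup_n\big\|P_fT^nx-(\cos\theta_1(n),\dots,\cos\theta_m(n),0)\big\|\le\eta.
\]
\end{enumerate}
\end{example}
\begin{proof}
Write $\theta_j(t)=\sum_{k=0}^rQ_{jk}(\log_kt)$. Fix a rational
$\eps\in\left]0,1/6\right]$ so small that all exponents in the $Q_{j0}$ are at
most $\frac12-3\eps$, and all exponents other than $1$ in the remaining
$Q_{jk}$ are at most $1-3\eps$. Write $w=(s_0,\dots,s_r,u)$ with $u\in\RR^m$.
For a large constant $\bar s$, consider the closed convex set
\[
W=\big\{w\ \big|\ u\in[-1,1]^m,\ s_r\ge\bar s,\
s_k\ge s_{k+1}^{2/\eps}\text{ for }k<r\big\}.
\]
Put $\tau_0=s_0$ and $h_0(s)=s-s^{-\eps}$. For $k\ge1$, put
$\tau_k=s_k^{1+\eps}$ and $h_k(s)=s^{1-\eps}/(1-\eps^2)$. For $p\in[-1,1]^m$
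and $w\in W$, define $L_{r+1}=0$ and
\[
L_k=h_k(s_k)-\tfrac12s_k^{-1-2\eps}\|u\|^2
+\sum_{j=1}^mQ_{jk}'(\tau_k)\,p_ju_j+\frac{L_{k+1}}{\tau_k}
\qquad(k=r,\dots,0).
\]
The function $L=L_0$ is semialgebraic, and it is affine in $p$.

We claim that $L$ is concave in $w$ when $\bar s$ is large. First, let $k\ge1$.
We show by downward induction that, in the variables $(s_k,\dots,s_r,u)$,
\begin{equation}\label{e:hess}
L_k=O(s_k),\qquad\nabla L_k=O(1),\qquad
\nabla^2L_k\preceq-c\,s_k^{-1-2\eps}\Id.
\end{equation}
Here $c$ denotes positive constants, and all constants are independent of $p$
and of large $\bar s$. The first two bounds are immediate. For the third, split
the Hessian of $L_k$ according to $s_k$ and the remaining variables. The block
of the remaining variables is $\preceq-c\,s_k^{-1-2\eps}\Id$. For $k=r$ this
comes from the term in $\|u\|^2$. For $k<r$ it comes from \eqref{e:hess} for
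$k+1$, because $s_{k+1}^{1+2\eps}\le s_k^\eps$. The corner entry is
$h_k''(s_k)+O(s_k^{-2})\le-c\,s_k^{-1-\eps}$, and the mixed entries are
$O(s_k^{-1-3\eps})$. This proves \eqref{e:hess}.

For $k=0$, the block of the remaining variables is
$\preceq-c\,s_0^{-1-2\eps}\Id$ for the same reasons. The corner entry is
$h_0''(s_0)+O(s_0^{-5/2})\le-c\,s_0^{-2-\eps}$, and the mixed entries are
$O(s_0^{-3/2-3\eps})$. Their squares are $o(s_0^{-2-\eps}s_0^{-1-2\eps})$, and
the claim follows.

Define
\[
g(p,z)=\sup_{w\in W}\big(\scal wz+L(p,w)\big)\quad\text{if }p\in[-1,1]^m,
\]
and $g(p,z)=+\infty$ otherwise. This function is convex, lower semicontinuous
and semialgebraic. We have $L=s_0-s_0^{-\eps}+O(s_0^{-1/2})$. Hence
$z_0\le-1$ on $\dom g$, and, for large $\bar s$, $g(p,-e_0)=0$ for all
$p\in[-1,1]^m$. In particular, $g\in\Gamma_0(X)$.

(i): The first component of $Tx$ equals that of $P_gR_fx$, so it lies in
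$[-1,1]^m$.

(ii): The properties of $g$ just noted give $v_D=(0,e_0)$. By (i) and
Fact~\ref{f:DR}(ii), $v=v_D$. Both assertions follow.

(iii): Let $(p,w)\in[-1,1]^m\times W$, and evaluate all gradients at this
point. By concavity, $w$ attains the supremum that defines $g(p,-\nabla_wL)$.
Hence $(\nabla_pL,w)\in\partial g(p,-\nabla_wL)$. Since $R_f(p,z)=(p,-z)$, this
gives
\begin{equation}\label{e:step}
T\big(p+\nabla_pL,\,-w+\nabla_wL\big)=(p,-w).
\end{equation}
Consider the curve $(p(t),w(t))$ determined by $p_j=\cos\theta_j(t)$,
$u_j=\sin\theta_j(t)$ and $\tau_k=\log_kt$. For large $t$, it lies in
$[-1,1]^m\times W$. Along this curve, put
$E(t)=t^{-1-\eps}+\sum_{k=0}^r\rho_{k-1}(\tau)s_k^{-1-2\eps}$, so that
$E(n)\approx0$. Differentiation gives
\begin{align*}
\partial L/\partial p_j&=\theta_j'u_j=-p_j',\\
\partial L/\partial u_j&=\theta_j'p_j+O(E)=u_j'+O(E),\\
\partial L/\partial s_k&=\rho_{k-1}(\tau)\big(h_k'(s_k)+O(s_k^{-1-2\eps})\big)
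=s_k'+O(E).
\end{align*}
The second derivative of the curve is integrable, because $(\theta_j')^2$,
$\theta_j''$ and $s_k''$ are. Put $\bar x_n=(p(n),-w(n))$. Then, at $t=n+1$,
the argument of $T$ in \eqref{e:step} is $\approx\bar x_n$. Hence
$\bar x_{n+1}\approx T\bar x_n$.

Choose $n_0$ with $\sum_{n\ge n_0}\|\bar x_{n+1}-T\bar x_n\|<\eta/2$. If
$\|x-\bar x_{n_0}\|<\eta/2$, then $\|T^nx-\bar x_{n_0+n}\|<\eta$ for all $n$.
Apply $P_f$ and note that $\theta_j(n_0+n)-\theta_j(n)\to0$.
\end{proof}

\begin{remark}
\rm The choice $\theta_1(t)=t^{1/3}$ gives divergent bounded shadows in
$\RR^3$. For $\theta_1(t)=\log t$ and small $\eta$, even the arithmetic means
of the shadows diverge. If $\theta_1,\dots,\the_m$ are linearly independent
over $\mathbb Q$, then by Lemma~\ref{l:weyl} a single shadow sequence has a
cluster point within $\eta$ of every point of the cube of minimizers. The curve
$\bar x_n$ also shows that iterated logarithms of every depth appear in the
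drift $\Gamma$.
\end{remark}

Here is the full statement of the result announced in the introduction.

\begin{theorem}[\textbf{main result: drift plus finitely many oscillations}]
\label{t:main}
Let $A$ and $B$ be maximally monotone operators on $X=\RR^d$ with semialgebraic
graphs. There are a log-Puiseux sum $\Gamma_A$ of depth at most $d$, an integer
$0\le m\le d$, and nonzero real log-Puiseux sums $\theta_1,\dots,\theta_m$ of
depth at most $d+1$ with $\theta_j(t)=o(\sqrt t)$, such that the following
statements are true for every $x\in X$.
\begin{enumerate}
\item There are $\bar z,a_j,b_j\in X$ such that
\[
J_AT^nx=\Gamma_A(n)+\bar z
+\sum_{j=1}^m\big(a_j\cos\theta_j(n)+b_j\sin\theta_j(n)\big)+o(1).
\]
\item If $\Gamma_A\neq0$, then $\|J_AT^nx\|\to+\infty$, and
$J_AT^nx/\|J_AT^nx\|$ converges to a vector that does not depend on $x$.
\item If $\Gamma_A=0$, then the cluster set of $(J_AT^nx)_n$ is
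\[
\Big\{\bar z+\sum_{j=1}^m(a_j\cos\vartheta_j+b_j\sin\vartheta_j)
\ \Big|\ \vartheta\in\TT\Big\},
\]
where $\TT$ is the torus \eqref{e:torus}, and
$\sum_{i\le n}\omega_iJ_AT^ix\big/\sum_{i\le n}\omega_i\to\bar z$.
\item If $\Gamma_A=0$, $(A,B)=(\partial f,\partial g)$ and
$v\in\dom f-\dom g$, then $\bar z$ and all cluster points minimize
$f+g(\cdot-v)$.
\end{enumerate}
Conversely, let $\theta$ be a nonzero real log-Puiseux sum that is
$o(\sqrt t)$. Then, in some dimension, there is a pair as in \textup{(iv)} with
$\dom f\cap\dom g=\varnothing$ for which \textup{(i)} requires $\theta$ or
$-\theta$ to be among the phases.
\end{theorem}
\begin{proof}
(i): This is Proposition~\ref{p:shadow}.

(ii): The functions $(\log_kt)^\alpha$ with $\alpha>0$ tend to $+\infty$ and
have pairwise different orders of growth. So one term of $\Gamma_A$ dominates
in (i).

(iii): Apply Lemma~\ref{l:weyl} to (i).

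(iv): This is Proposition~\ref{p:opt}.

For the converse, apply Example~\ref{ex:all} to the single sum $\theta$, with
$\eta=1/4$. Multiply the first coordinate of $P_fT^nx$ by $\cos\theta(n)$ and
take averages with the weights $\omega_n$. By Example~\ref{ex:all}(iii) and
Lemma~\ref{l:weyl}, these averages have limit inferior at least $1/4$. If no
$\theta_j$ were equal to $\pm\theta$, then by (i) and Lemma~\ref{l:weyl} they
would tend to zero.
\end{proof}

We close with the dual shadows. Their expansion shows that $v=v_D+v_R$ is the
linear part of a splitting of the whole drift.

\begin{corollary}[\textbf{dual shadows}]
Let $\Gamma$ be as in \eqref{e:gov}. Items \textup{(i)--(iii)} of
Theorem~\ref{t:main} are also true for $(J_{A^{-1}}T^nx)_n$, with the same
phases and with $\Gamma-\Gamma_A$ in place of $\Gamma_A$. If
$(A,B)=(\partial f,\partial g)$, then the coefficients of $t$ in $\Gamma_A$ and
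in $\Gamma-\Gamma_A$ are $-v_R$ and $-v_D$, respectively.
\end{corollary}
\begin{proof}
Since $J_{A^{-1}}=\Id-J_A$, item (i) follows by subtracting
Theorem~\ref{t:main}(i) from \eqref{e:gov}. Items (ii) and (iii) follow from it
as before. Finally, Fact~\ref{f:DR} gives $P_fT^nx/n\to-v_R$ and
$T^nx/n\to-v_D-v_R$.
\end{proof}

\end{document}
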